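# Estimating indexes of departure from arbitrary linear and log-linear models in contingency tables with a vanishing number of samples per cell

Claude

*Autonomous unpublished manuscript*

## Abstract

In contingency table analysis, the lack of fit of a model is summarized by an index, that is, a distance between the cell probabilities and the model. Plug-in estimators of indexes need many samples per cell. Fewer samples are known to suffice when the index is a sum of separate terms for the cells, but under a general model each fitted value depends on the whole table. This study shows that $o(K)$ samples still suffice for a table with $K$ cells, with no condition on the design matrix or the number of parameters. The result covers divergences from any linear or log-linear model, under bounds on the cell probabilities and their ratios to the fitted values. It also covers the $\ell_1$ distance to any linear space, with no condition on the table. The estimators rest on a resampling bias correction that can be applied at every step of a fitting algorithm. Two lower bounds complement the result for the $\ell_1$ distance. The order $o(K)$ cannot be replaced by $K/\log\log\cdots\log K$, for any fixed number of logarithms. If the fitted table must be nonnegative, some linear models require order $K$ samples.

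## 1 Introduction

A goodness-of-fit test tells us whether a model for a contingency table holds, and an index tells us how badly it fails. Examples are the power-divergence indexes for symmetry (Tomizawa et al., 1998) and independence (Tomizawa et al., 2004), and the dissimilarity index for log-linear models (Kuha and Firth, 2011). Up to normalization, each is a divergence between the table of cell probabilities and the table fitted to it under the model.

The estimators obtained from sample proportions are badly biased unless the sample size $n$ is large relative to the number of cells $K$. Tomizawa et al. (2007) removed the leading term of the bias. Momozaki et al. (2021) plugged in Dirichlet posterior means, with a hyperparameter chosen for the index, and found a smaller mean squared error (MSE) in experiments with one to ten samples per cell. Both analyses let $n\to\infty$ for a fixed table. They leave open the underlying question of whether an index can be estimated accurately at all when $n/K$ is small.

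The answer is known for several indexes that separate over the cells. Paninski (2004) showed that entropy can be estimated from $o(K)$ samples. The exact order is $K/\log K$, both for entropy and for the $\ell_1$ distance between two distributions (Valiant and Valiant, 2011; Jiao et al., 2015, 2018; Wu and Yang, 2016). Related results concern models that are invariant under all permutations of the cells (Chakraborty et al., 2022) and shape-restricted models that can be learned from few samples (Canonne et al., 2018).

Less is known without such structure. Bias reduction for general smooth functionals (Koltchinskii, 2022) assumes that the dimension is small relative to $n$. Kong and Valiant (2018) estimate the fit of a regression from fewer samples than parameters, under distributional assumptions on the covariates. Gupta et al. (2021) estimate the performance of a data-driven solution of a noisy optimization problem, which is a different target from its optimal value. None of these results covers, say, a log-linear model with $K/2$ arbitrary covariates. For such a model, neither the table nor its fitted table can be learned, and every fitted value may depend on every cell.

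We prove that the index can nevertheless be estimated. For divergences from the fitted table, $o(K)$ samples suffice uniformly over all linear and log-linear models, under a regularity condition on the table (Theorem 2). For the $\ell_1$ distance to a linear space, $o(K)$ samples suffice uniformly over all spaces and all tables (Theorem 3). The saving can be smaller than any iterated logarithm (Theorem 4), so the order $K/\log K$ of separable problems does not extend to general models. The saving can disappear when the fitted values are constrained to be nonnegative (Theorem 5). To our knowledge, all four results are new.

The main tool is a nearly unbiased estimator of the square of an expectation that uses only slightly more data than the estimator of the expectation itself. It extrapolates in the amount of resampling. This idea is related to simulation–extrapolation (Cook and Stefanski, 1994) and to Chebyshev acceleration (Golub and Varga, 1961). We also use the cell splitting of Diakonikolas and Kane (2016), and an energy-increment argument modeled on the strong regularity lemma (Alon et al., 2000). The lower bounds iterate two known devices along a tree: a Fourier version of moment matching (Lepski et al., 1999), and secret sharing (Shamir, 1979).

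The rest of the paper has four sections. Section 2 develops the bias correction. Section 3 constructs the estimators of indexes. Section 4 proves the lower bounds, and Section 5 gives concluding remarks.

## 2 Bias Correction that Can Be Iterated

For $x\in\mathbb C^d$, write
$$|x|_1=\sum_j|x_j|,\qquad \langle x\rangle=\frac1d\sum_jx_j,\qquad \|x\|_r=\langle|x|^r\rangle^{1/r}.$$
Thus $\|x\|_1\le\|x\|_2\le\|x\|_\infty$. Square matrices carry the Euclidean operator norm. Scalar functions and products act on vectors coordinatewise.

In this section the counts are Poisson, with an unknown intensity vector $\theta\in[0,\infty)^K$. A *program* is a finite sequence $x^1(\theta),\dots,x^d(\theta)\in\mathbb R^K$ in which each vector has one of the following forms.

- **(P1)** $\psi(\theta)$, where $\psi$ is continuous on $[0,\infty)$ and has a finite limit at infinity.
- **(P2)** $Ax^r+A'x^{r'}+b$, for earlier vectors $x^r,x^{r'}$ and known $A,A',b$ with $\|A\|,\|A'\|,\|b\|_2\le C$.
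- **(P3)** $\Psi(x^{r_1},\dots,x^{r_s})$, for earlier vectors and a bounded continuous $\Psi:\mathbb R^s\to\mathbb R$.

The *type* of a program consists of $C$, the pattern of its steps, and its scalar functions. It does not include $K$, the matrices, or the vectors $b$.

Let $\omega_j=(N_j,U_j)$ for $j=1,\dots,K$, where $N_j\sim\mathrm{Poi}(t\theta_j)$, $U_j$ is uniform on $[0,1]$, and all variables are independent. A *statistic of exposure $t$* is a known function $Y(\omega)\in\mathbb C^K$. Given $\omega$ and $\omega'$, let $\omega^{(j)}$ be $\omega$ with its $j$th entry replaced by $\omega'_j$. We call $Y$ *$L$-stable* if, for all $\omega,\omega'$, the matrix $\Delta$ with columns $Y(\omega^{(j)})-Y(\omega)$ satisfies $\|\Delta\|\le L$.

The variable $U_j$ supplies any randomization needed within cell $j$. Stability is preserved if each $\omega_j$ is replaced by a function of the $j$th cell of another experiment. In particular, by thinning the counts, we may regard a statistic of exposure $t$ as one of any larger exposure.

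**Theorem 1.** *For every type and all $t,\varepsilon>0$, there is an $L$ with the following property. For every program of this type, there is a real $L$-stable statistic $Y$ of exposure $t$ such that*
$$\|\mathbb E_\theta Y-x^d(\theta)\|_2\le\varepsilon\qquad\text{for all }\theta\in[0,\infty)^K.$$

The exposure may be arbitrarily small, and $L$ does not depend on $K$. The proof uses three lemmas.

**Lemma 1.** *Let $Y,Y^1,\dots,Y^s$ be $L$-stable functions of $\omega$.*

*(a) Each coordinate of $Y$ has variance at most $L^2$. If $Y$ is real, then*
$$\Pr\big(|\langle Y\rangle-\mathbb E\langle Y\rangle|>\delta\big)\le2\exp\{-\delta^2K/(2L^2)\}.\tag{1}$$

*(b) The statistic $AY^1+A'Y^2+b$ is $(\|A\|+\|A'\|)L$-stable.*

*(c) Suppose that the $Y^r$ are real, and that the first and second partial derivatives of $\Psi:\mathbb R^s\to\mathbb C$ are bounded by $C$ on a convex set containing all values of $(Y_i^1,\dots,Y_i^s)$. Then $\Psi(Y^1,\dots,Y^s)$ is $(CsL+Cs^2L^2)$-stable.*

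*Proof of Lemma 1.* Every row and column of $\Delta$ has Euclidean norm at most $L$. The variance bound follows from the Efron–Stein inequality.

For (1), we use Theorem 6.7 of Boucheron et al. (2013). It states that if a function $F$ of independent variables satisfies $\sum_j\{F(\omega)-\inf_{\omega_j'}F(\omega^{(j)})\}^2\le v$, then $\Pr(F-\mathbb EF>\delta)\le e^{-\delta^2/(2v)}$. Since $\Delta^\top\mathbf 1$ has Euclidean norm at most $L\sqrt K$ for every $\omega'$, this applies to $F=\pm\langle Y\rangle$ with $v=L^2/K$.

Part (b) is immediate. In (c), Taylor's formula writes the difference matrix as
$$\sum_r\operatorname{diag}(\partial_r\Psi)\,\Delta^r+E,\qquad |E_{ij}|\le Cs\sum_r|\Delta^r_{ij}|^2 .$$
All absolute row and column sums of $E$ are at most $Cs^2L^2$, so the same bound holds for $\|E\|$. ∎

Taking real and imaginary parts in (c) shows that a product of bounded stable statistics is stable.

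**Lemma 2.** *For $A,L,\delta>0$ and $0<\eta<1$, there are $A',L'$ with the following property. If $H$ is $L$-stable, has exposure $t$, and satisfies $\|H\|_\infty\le A$, then there is an $L'$-stable $H'$ of exposure $(1+\eta)t$ such that $\|H'\|_\infty\le A'$ and*
$$\|\mathbb E_\theta H'-(\mathbb E_\theta H)^2\|_\infty\le\delta\qquad\text{for all }\theta.$$

*Proof of Lemma 2.* Take an integer $D\ge A^2/(\eta\delta)$ and put $\rho=1-\eta/D$. With $T_D$ the Chebyshev polynomial, define
$$Q(x)=\frac{T_D(x/\rho)}{T_D(1/\rho)}=\sum_{l=0}^Dc_lx^l.$$
Convexity of $T_D$ on $[1,\infty)$ gives $T_D(1/\rho)\ge1+D^2(1/\rho-1)\ge D\eta$. Hence $Q(1)=1$ and $|Q|\le\delta/A^2$ on $[0,\rho]$.

Split the counts into independent vectors $N$ and $N^+$ of exposures $t$ and $\eta t$. For $0\le l\le D$, form $N^{[l]}$ by keeping each observation in $N$ with probability $\rho^l$ and each observation in $N^+$ with probability $(1-\rho^l)/\eta$. The latter is at most one because $\rho^l\ge1-\eta$. With independent auxiliary vectors $U,U'$, set
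$$H'=H(N,U)\sum_{l=0}^Dc_l\,H(N^{[l]},U').$$
All the randomization takes place within cells. Thus $H'$ is bounded and stable, with constants depending only on $A,L,\eta,\delta$.

Fix a coordinate $i$. Expand $f(N)=\mathbb E[H_i(N,U)\mid N]$ as $\sum_\alpha f_\alpha C_\alpha(N)$, where the $C_\alpha$ are the orthonormal product Charlier polynomials. For a cell with mean $\lambda$, the generating function of the Charlier polynomials satisfies
$$\mathbb E\big[(1+z)^{N_j^{[l]}}e^{-\lambda z}\,\big|\,N_j\big]=(1+\rho^lz)^{N_j}e^{-\lambda\rho^lz}.$$
It follows that $\mathbb E[C_\alpha(N^{[l]})\mid N]=\rho^{l|\alpha|}C_\alpha(N)$, and therefore
$$\mathbb EH_i'=\sum_\alpha f_\alpha^2\,Q(\rho^{|\alpha|}).$$
The term $\alpha=0$ equals $(\mathbb EH_i)^2$. The other terms have total modulus at most $\delta$, since $\sum_\alpha|f_\alpha|^2\le A^2$. ∎

**Lemma 3.** *For a bounded continuous $\Psi:\mathbb R^s\to\mathbb R$ and $L,C,\varepsilon>0$, there is an $L'$ with the following property. If $Y^1,\dots,Y^s$ are real, $L$-stable and of exposure $t$, then there is a real $L'$-stable $Z$ of exposure $2t$ such that*
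$$\|\mathbb E_\theta Z-\Psi(\mathbb E_\theta Y^1,\dots,\mathbb E_\theta Y^s)\|_2\le\varepsilon$$
*whenever $\max_r\|\mathbb E_\theta Y^r\|_2\le C$.*

*Proof of Lemma 3.* The vector $(\mathbb EY_i^1,\dots,\mathbb EY_i^s)$ lies in $[-M,M]^s$ for all but a fraction $sC^2/M^2$ of the coordinates $i$. On this cube, $\Psi$ is a uniform limit of trigonometric polynomials bounded on $\mathbb R^s$ by $\sup|\Psi|$. To see this, apply a cutoff, extend periodically, and use Fejér's theorem.

Take $M$ large and fix such a polynomial. By linearity, and by taking the real part at the end, it suffices to estimate $\exp(\mathrm i\,\mathbb EW)$ with arbitrarily small bias, where $W=\sum_r\xi_rY^r$ and $\xi$ is fixed.

Let $k=2^J$ and $H=\exp(\mathrm iW/k)$. This statistic is stable by Lemma 1. Taylor's formula gives $|\mathbb EH_i-e^{\mathrm i\mathbb EW_i/k}|\le\operatorname{Var}(W_i)/(2k^2)$, and hence
$$|(\mathbb EH_i)^k-e^{\mathrm i\mathbb EW_i}|\le\operatorname{Var}(W_i)/(2k).$$
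By Lemma 1(a), we can choose $J\ge1$ so that this is as small as required for all $i$, $\theta$ and $K$.

Now apply Lemma 2 successively $J$ times, with $\eta=1/(2J)$. The final exposure is $(1+\eta)^Jt<2t$. After $r$ applications, the bias $e_r$ relative to $(\mathbb EH_i)^{2^r}$ satisfies $e_0=0$ and $e_{r+1}\le e_r(2+e_r)+\delta$. A sufficiently small $\delta$ makes $e_J$ as small as required. None of these choices depends on $K$. ∎

*Proof of Theorem 1.* We use induction on the length of the program, proving the claim for all $t$ and $\varepsilon$ at once. The norms $\|x^r(\theta)\|_2$ are bounded in terms of the type.

For (P1), the statistic $(\mathbf 1\{N_j=0\})_j$ of exposure $t/2$ is $1$-stable and has mean $e^{-t\theta/2}$. Apply Lemma 3 to $\Psi(y)=\psi(-2t^{-1}\log y)$, extended by constants outside $(0,1]$.

For (P2), apply the induction hypothesis with accuracy $\varepsilon/(2C)$ and use Lemma 1(b). The two statistics may use the same data.

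For (P3), note that $\Psi$ acts uniformly continuously on $\|\cdot\|_2$-bounded sets of vectors, with a modulus independent of $K$. This follows from Chebyshev's inequality, the boundedness of $\Psi$, and its uniform continuity on cubes. Estimate the arguments with exposure $t/2$ and sufficiently small bias, and apply Lemma 3. ∎

## 3 Estimators of Indexes

Let $p$ be the vector of the $K$ cell probabilities, and suppose that we have a multinomial sample of size $n\ge\gamma K$. We may assume $\gamma\le1$.

The indexes below are bounded, and we truncate each estimator to the range of its index. It therefore suffices to make the error small with probability close to one. Averaging over the auxiliary randomization then gives a function of the counts with no larger MSE.

### 3.1 Splitting the Cells

Put $t=\gamma/4$ and $\theta=Kp$. Take two disjoint subsamples with independent $\mathrm{Poi}(tK)$ sizes. This is possible with probability tending to one as $K\to\infty$. We may thus assume that we have two independent count vectors with means $t\theta$.

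Let $w_j$ be one plus the count of cell $j$ in the first vector. These weights are proportional to the posterior means under the uniform Dirichlet prior. Split cell $j$ into $w_j$ subcells, and assign the observations of the second subsample uniformly among them.

The number of subcells $K'$ satisfies $K\le K'\le2K$ with probability tending to one. Given $w$, the subcell counts are independent Poisson variables of exposure $t$, with intensities
$$u_i=\theta_j/w_j\qquad\text{for a subcell $i$ of cell $j$.}$$
We apply Theorem 1 conditionally on $w$, with $K'$ and $u$ in place of $K$ and $\theta$.

For $N\sim\mathrm{Poi}(\lambda)$, we have $\mathbb E(N+1)^{-m}\le m!\,\lambda^{-m}$ and $\mathbb E(N+1)^m\le C_m(1+\lambda)^m$. Since $\sum_j\theta_j=K$, it follows for integers $k\ge1$ that
$$\mathbb E\sum_iu_i^k\le(k-1)!\,t^{1-k}K,\qquad\text{and}\qquad \mathbb E\sum_iu_i^{-k}\le C_{k,B}K\quad\text{if }\min_j\theta_j\ge1/B.\tag{2}$$

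### 3.2 Divergence from a Linear or Log-Linear Model

Let $V$ be any linear subspace of $\mathbb R^K$. A *linear model* $\mathcal M$ consists of the probability vectors in $V$. A *log-linear model* consists of the positive probability vectors $q$ with $\log q\in b+V$, where $b$ is known and $\mathbf 1\in V$. The *fitted table* $q=q(p)$ maximizes $\sum_jp_j\log q_j$ over $\mathcal M$. For a continuous function $\phi$, consider the index
$$\Phi(p)=\sum_jq_j\,\phi(p_j/q_j).$$
This includes every power divergence and the dissimilarity index. The independence and symmetry models give the indexes studied by Momozaki et al. (2021), apart from their normalizing factors.

For $B>1$, let $\mathcal P_B(\mathcal M)$ be the set of tables whose fitted table exists and which satisfy
$$p_j\ge\frac1{BK},\qquad \frac1B\le\frac{p_j}{q_j}\le B\qquad\text{for all }j.$$
No upper bound is placed on $p_j$.

**Theorem 2.** *Let $B>1$, let $\phi$ be continuous on $[1/B,B]$, and let $\gamma,\varepsilon>0$. There is a $K_0$ such that, for all $K\ge K_0$ and $n\ge\gamma K$, every linear or log-linear model $\mathcal M$ admits an estimator $\hat\Phi$ with*
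$$\sup_{p\in\mathcal P_B(\mathcal M)}\mathbb E_p\{\hat\Phi-\Phi(p)\}^2\le\varepsilon.$$

*Proof of Theorem 2.* Fix $\delta>0$. Put $v_i=Kq_j/w_j$ for a subcell $i$ of cell $j$, so that
$$\Phi(p)=(K'/K)\,\langle v\,\phi(u/v)\rangle.$$
Let $z_i=\max(u_i,1/u_i,v_i,1/v_i)$. By (2) and Markov's inequality, there is a constant $Z=Z(B,t,\delta)$ such that $\langle z^{12}\rangle\le Z$ with probability at least $1-\delta$. We work on this event.

*Step 1: the likelihood equations.* These equations are $q-p\perp V$ for a log-linear model and $\mathbf 1-p/q\perp V$ for a linear model. In the log-linear case, define
$$x^*=\log v,\qquad g(x,u)=e^x-u,\qquad\mathcal A=\{x:x_i=b_j+y_j-\log w_j,\ y\in V\}.$$
In the linear case, define
$$x^*=v,\qquad g(x,u)=1-u/x,\qquad\mathcal A=\{x:x_i=y_j/w_j,\ y\in V\}.$$
Here $j$ is the cell containing $i$. The affine space $\mathcal A$ is known given $w$. Let $P$ be the orthogonal projection onto its direction space. In both cases,
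$$x^*\in\mathcal A,\qquad Pg(x^*,u)=0,\qquad\|x^*\|_2\le\sqrt Z.$$

*Step 2: a program that approximates $x^*$.* For $R>1$, write $[a]_R$ for the point of $[1/R,R]$ nearest to $a$. In the two cases respectively, set
$$g_R(x,u)=[e^x]_R-[u]_R+x-\log[e^x]_R,\qquad g_R(x,u)=1-\frac{[u]_R}{[x]_R}+x-[x]_R.$$
The slope of $g_R$ in $x$ lies between $R^{-3}$ and $R^3$, and $g_R(x,u)-x$ is a bounded continuous function of $(x,[u]_R)$. Moreover,
$$|g_R(x_i^*,u_i)-g(x_i^*,u_i)|\le3z_i^2\,\mathbf 1\{z_i>R\},$$
so that $\|Pg_R(x^*,u)\|_2\le3R^{-4}\sqrt Z$.

Let $x^0$ be the point of $\mathcal A$ nearest to the origin. Then $\|x^0\|_2$ and $\|x^0-x^*\|_2$ are at most $\sqrt Z$. (If $\|x^0\|_2>\sqrt Z$, our event has failed and the output is arbitrary.) Iterate
$$x^{k+1}=x^k-R^{-3}Pg_R(x^k,u).$$
For fixed $R$ and $k$, this is a program of fixed type. The map $x\mapsto x-R^{-3}g_R(x,u)$ has Lipschitz constant at most $1-R^{-6}$, and $x^k-x^*$ lies in the range of $P$. Therefore
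$$\|x^{k+1}-x^*\|_2\le(1-R^{-6})\|x^k-x^*\|_2+3R^{-7}\sqrt Z,$$
which gives
$$\|x^k-x^*\|_2\le\{(1-R^{-6})^k+3/R\}\sqrt Z.\tag{3}$$

*Step 3: the index.* Extend $\phi$ by constants outside $[1/B,B]$. Let $v(x)$ denote $e^x$ in the log-linear case and $x$ in the linear case. For $S>1$, define
$$h(x,u)=[v(x)]_S\;\phi\big([u]_S/[v(x)]_S\big).$$
This function is bounded and uniformly continuous, and
$$|h(x_i^*,u_i)-v_i\phi(u_i/v_i)|\le2\sup|\phi|\;z_i\,\mathbf 1\{z_i>S\}.$$
Choose $S$ so that the average of the right side is at most $\delta$. Then use (3) to choose $R$ and $k$ so that $\|h(x^k,u)-h(x^*,u)\|_1\le\delta$. These choices depend only on $B,\phi,t,\delta$.

Theorem 1 gives an $L$-stable $Y$ with $\|\mathbb EY-h(x^k,u)\|_2\le\delta$, where $L$ is independent of $K$ and $\mathcal M$. By (1), the estimator $(K'/K)\langle Y\rangle$ is within $8\delta$ of $\Phi(p)$ with probability at least $1-\delta-o(1)$, uniformly in $p$ and $\mathcal M$. Since $\delta$ is arbitrary, the theorem follows. ∎

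*Remark.* Some regularity of the table is needed, even for a model with one parameter. Take $\phi(x)=|x-1|$, and divide the cells into two equal blocks and one extra cell. Describe a table that is constant on each block by its three masses. Consider the log-linear model with masses proportional to $(e^\beta,1,e^{A\beta}/A)$. Its fit preserves the first mass plus $A$ times the third.

The table proportional to $(\frac23,\frac43-\frac1{3A},\frac4{3A})$ has the fit $\beta=0$, and its index tends to $1/3$ as $A\to\infty$. The member of the model with $\beta=-\log2$ has index zero. Both tables satisfy the ratio bounds with $B=2$, and both tend to $(\frac13,\frac23,0)$. Hence, without the lower bound on $p_j$, no sample size works for all models.

Next take $A=K$ and the tables $(\frac14,\frac34-\frac cK,\frac cK)$ with $c\in\{\frac1{12},\frac16\}$. Their fits tend to $(\frac14+c,\frac34-c,0)$, so their indexes tend to $2c$. Their squared Hellinger distance is $O(1/K)$, so $O(K)$ samples cannot distinguish them consistently. For $B=12$, they violate only the upper bound on $p_j/q_j$.

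### 3.3 Distance to a Linear Space

For a subspace $V\subset\mathbb R^K$, define
$$D_V(p)=\min_{v\in V}|p-v|_1=\max\Big\{\sum_jh_jp_j:\ h\perp V,\ \|h\|_\infty\le1\Big\}\in[0,1].$$
This index is the largest mean of a bounded contrast that vanishes on $V$. For the symmetry model it equals $\sum_{i<j}|p_{ij}-p_{ji}|$.

**Theorem 3.** *For all $\gamma,\varepsilon>0$, there is a $K_0$ such that, for all $K\ge K_0$ and $n\ge\gamma K$, every subspace $V\subset\mathbb R^K$ admits an estimator $\hat D\in[0,1]$ with*
$$\sup_p\mathbb E_p\{\hat D-D_V(p)\}^2\le\varepsilon,$$
*where the supremum is over all probability vectors.*

The minimizer is now controlled only in $\ell_1$, so a bounded number of gradient steps need not approach it. The next lemma provides a small set of starting points for the iteration.

**Lemma 4.** *Let $0<\delta<1$, and let $c:[1,\infty)\to(0,\infty)$ be any function. There are a finite set $\mathcal S\subset[1,\infty)$ and a $K_1$ with the following property. For $K\ge K_1$ and every subspace $V\subset\mathbb R^K$, there are sets $G_S\subset V$ $(S\in\mathcal S)$ with $|G_S|\le e^{c(S)K}$ such that every $v\in V$ with $\|v\|_1\le2$ satisfies*
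$$\|v-g-z\|_1\le7\delta$$
*for some $S\in\mathcal S$, $g\in G_S$, and $z\in V$ with $\|z\|_\infty\le S$.*

*Proof of Lemma 4.* For a positive integer $R$, let $\tau_R(v)$ be obtained by setting to zero the entries with $|v_j|<R$ and rounding the others toward zero. For any $\lambda>0$, the number of values of $\tau_R$ on the ball $\|v\|_1\le2$ is at most
$$e^{2\lambda K}\Big(1+2\sum_{k\ge R}e^{-\lambda k}\Big)^K.$$
Taking $\lambda=R^{-1/2}$, we write this bound as $e^{\beta(R)K}$, where $\beta(R)\to0$ as $R\to\infty$.

Choose integers $1=R_1<R_2<\cdots$ with $\beta(R_{m+1})\le c(2R_m)/2$, and abbreviate $\tau_{R_m}(v)$ to $\tau_m$. Then $\tau_{m+1}$ is a function of $\tau_m$, and $\|v-\tau_m\|_\infty\le R_m$. Put
$$m_1=1,\qquad m_{k+1}=m_k+\lceil R_{m_k}^2/\delta^2\rceil,\qquad J=\lceil2/\delta\rceil,\qquad\mathcal S=\{2R_m:m<m_{J+1}\}.$$

First let $v$ be a random vector taking finitely many values in the ball of $V$, and write $\mathbb E_m=\mathbb E[\,\cdot\mid\tau_m]$. The vectors $\tau_{m_k}-\tau_{m_{k+1}}$ have disjoint supports and are bounded entrywise by $|v|$. Hence some $k\le J$ satisfies $\mathbb E\|\tau_{m_k}-\tau_{m_{k+1}}\|_1\le\delta$. Decompose
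$$v=(v-\tau_{m_k})+(\tau_{m_k}-\tau_{m_{k+1}})+\tau_{m_{k+1}}.$$
Orthogonality of martingale differences gives
$$\sum_{m=m_k}^{m_{k+1}-1}\mathbb E\big\|(\mathbb E_m-\mathbb E_{m+1})(v-\tau_{m_k})\big\|_2^2\le R_{m_k}^2.$$
Fix an $m$ whose term is at most $\delta^2$. Under $\mathbb E_m-\mathbb E_{m+1}$, the three parts of $v$ have expected $\|\cdot\|_1$ norms at most $\delta$, $2\delta$ and $0$, respectively.

Set $g=\mathbb E_{m+1}v$ and $z=v-\mathbb E_mv$. Both lie in $V$, and $\mathbb E\|v-g-z\|_1\le3\delta$. Since $z=(v-\tau_m)-\mathbb E_m(v-\tau_m)$, we have $\|z\|_\infty\le S:=2R_m$. The vector $g$ takes at most $e^{c(S)K/2}$ values. By Markov's inequality, $\|v-g-z\|_1\le6\delta$ with probability at least $1/2$.

Now take a $\delta$-net of the ball in $\|\cdot\|_1$ with at most $(5/\delta)^K$ points. Apply the preceding argument to the uniform distribution on the net, add the values of $g$ to $G_S$, and remove the points that have been approximated. Repeat on the remaining points. At most $1+K\log_2(5/\delta)$ rounds are needed. For large $K$, this number is at most $e^{c(S)K/2}$ for every $S\in\mathcal S$. ∎

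*Proof of Theorem 3.* Fix $0<\delta<1$ and split the cells. Let $V'\subset\mathbb R^{K'}$ consist of the vectors whose sums over the original cells form an element of $V$. Then $\min_{v\in V'}|u-v|_1=KD_V(p)$.

Put $R=1/(t\delta^2)$ and $a=\min(u,R)$. By (2), $\mathbb E|u-a|_1\le K/(tR)$, so $|u-a|_1\le\delta K$ with probability at least $1-\delta$. It thus suffices to estimate
$$f=\min_{v\in V'}\|a-v\|_1$$
and multiply by $K'/K$. Since $\|a\|_1\le1$, a minimizer satisfies $\|v\|_1\le2$.

*Step 1: gradient descent from one starting point.* Let $S\ge1$ and $g\in V'$. Let $\bar g$ be $g$ with its entries truncated to $[-S-R,S+R]$. Put $h(x)=(x^2+\delta^2)^{1/2}$ and $F(z)=\langle h(a-\bar g-z)\rangle$. With $P$ the orthogonal projection onto $V'$, iterate
$$z^0=0,\qquad z^{l+1}=z^l+\delta Ph'(a-\bar g-z^l).$$
Since $0\le h''\le1/\delta$, the values $F(z^l)$ are nonincreasing, and every $z\in V'$ satisfies
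$$F(z^{l+1})-F(z)\le\frac{\|z^l-z\|_2^2-\|z^{l+1}-z\|_2^2}{2\delta}.$$
Summing over $l<k=\lceil S^2/\delta^2\rceil$ gives $F(z^k)\le F(z)+\delta$ whenever $\|z\|_\infty\le S$.

Define $f_{S,g}=\|g-\bar g\|_1+F(z^k)$. The triangle inequality gives $f_{S,g}\ge\|a-g-z^k\|_1\ge f$. If $\|z\|_\infty\le S$, the choice of truncation level gives $|a-g-z|=|g-\bar g|+|a-\bar g-z|$ in every coordinate. Therefore
$$f\le f_{S,g}\le\|a-g-z\|_1+2\delta\qquad\text{for all }z\in V'\text{ with }\|z\|_\infty\le S.\tag{4}$$

*Step 2: estimating $f_{S,g}$.* Since $|h'|\le1$, we have $\|a-\bar g-z^k\|_2\le2R+S+k\delta$. Thus replacing $h$ by $\min(h,C)$ in $F(z^k)$ changes its value by at most $\delta$, for a constant $C=C(S,R,\delta)$. The resulting quantity is the average of the output of a program whose type depends only on $S,R,\delta$, and the term $\|g-\bar g\|_1$ is known.

By Theorem 1 and (1), there are estimators with
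$$\Pr\big(|\hat f_{S,g}-f_{S,g}|>3\delta\mid w\big)\le2e^{-2c(S)K'},$$
where $c(S)>0$ depends only on $S,t,\delta$.

*Step 3: minimizing over the starting points.* Apply Lemma 4 to $V'$ with this function $c$, and set
$$\hat f=\min_{S\in\mathcal S}\ \min_{g\in G_S}\hat f_{S,g}.$$
By (4), the corresponding minimum of the $f_{S,g}$ lies in $[f,f+9\delta]$. The union bound gives $|\hat f-f|\le12\delta$, except with probability at most $2\sum_{S\in\mathcal S}e^{-c(S)K'}$. This tends to zero uniformly in $p$ and $V$. Since $\delta$ is arbitrary, the theorem follows. ∎

## 4 Lower Bounds on the Number of Samples

Both lower bounds use random tables of the same kind. Labels are generated downward from the roots of a forest with $N$ leaves, with independent randomization at each node. The leaves are at level $0$. The table has a cell for each leaf and each of its possible labels. It gives mass $1/N$ to the realized cell of each leaf and mass zero to all other cells.

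Suppose that the labels of any set of at most $t_m$ children of a level-$m$ node have a joint law that does not depend on the label of that node. Take a sample of size $\mathrm{Poi}(sN)$. Call a leaf *open* if it is observed. Call a level-$m$ node *open* if more than $t_m$ of its children are open. The leaves are open independently, each with probability at most $s$.

**Lemma 5.** *Consider a sequence of such constructions in which $sN\to\infty$ and the probability that some root is open tends to zero. Suppose that an index is at most $a$ under one choice of root labels and at least $a+2d$ under another, each with probability at least $49/50$. Then eventually every estimator based on $n\le sN/2$ samples has maximum MSE at least $0.4\,d^2$.*

*Proof of Lemma 5.* The numbers of observations at the leaves are independent of the labels, and we condition on them. We claim that the observed labels below a node that is not open have a law that does not depend on its label. For a leaf, nothing is observed. For an internal node, the data below the children that are not open do not depend on those children's labels, by induction. The labels of the open children have a law that does not depend on the parent's label, by assumption. This proves the claim.

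The two laws of the data thus have total variation distance $o(1)$. The same holds for $n$ samples, since the Poisson sample has size at least $n$ with probability tending to one. The test that compares an estimator with $a+d$ therefore errs with probability at least $1/2-o(1)$ under one of the two choices. Under that choice, the estimation error is at least $d$ with probability at least $1/2-1/50-o(1)$. ∎

### 4.1 Lower Bound for the Distance to a Linear Space

Write $\log_{(k)}$ for the $k$-fold iterated logarithm.

**Theorem 4.** *For every $k\ge1$, there is an $\varepsilon_k>0$ with the following property. For infinitely many $K$, there is a subspace $V\subset\mathbb R^K$ such that every estimator based on $n\le K/\log_{(k)}K$ samples satisfies*
$$\sup_p\mathbb E_p\{\hat D-D_V(p)\}^2\ge\varepsilon_k.$$

*Proof of Theorem 4.* We encode a sign in the median of a Hadamard transform, and repeat this encoding $T=k+2$ times.

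*Step 1: a distribution.* There are $\tau\in(0,1]$ and a random variable $W$ such that
$$\Pr(W=1)\ge\tfrac34,\qquad\mathbb EW^6<\infty,\qquad\mathbb Ee^{\mathrm i\xi W}=\mathbb Ee^{-\mathrm i\xi W}\quad(|\xi|\le\tau).\tag{5}$$
Indeed, take a real even Schwartz function $\kappa$ whose Fourier transform equals one on $[-1,1]$. The odd function $\chi(x)=\tau\kappa(\tau(x-1))-\tau\kappa(\tau(x+1))$ satisfies
$$\int\chi(x)e^{\mathrm i\xi x}\,dx=2\mathrm i\sin\xi\quad(|\xi|\le\tau),\qquad\int|\chi|\le2\tau\int|\kappa'|.$$
Add a unit mass at $1$ to the density $(|\chi|-\chi)/2$ and normalize. The resulting law satisfies (5) for small $\tau$. Note that (5) implies $\mathbb EW=0$. Put $\mu=\mathbb E|W-1|$.

*Step 2: the forest.* There are two roots, at level $T$, and all labels are signs. A node at level $m\ge1$ has $\ell_m$ groups of $M_m$ children, where $\ell_m$ is a power of two. Let $\mathsf H$ be a symmetric orthogonal matrix with entries $\pm\ell_m^{-1/2}$.

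Given the sign $x$ of the node, draw independent copies $W_1,\dots,W_{\ell_m}$ of $W$ and put $y=\mathsf H(xW_j)_j$. The children in group $j$ receive conditionally independent signs with mean $\sin(\alpha_my_j)$, where $0<\alpha_m\le1$. Let $x^m$ be the vector of signs at level $m$.

Define a linear map $A_m$ on vectors indexed by level $m-1$ as follows. For each level-$m$ node, average within each group of children, divide by $\alpha_m$, and multiply by $\mathsf H$. Then $\|A_md\|_2\le\|d\|_2/\alpha_m$. Let $J_m$ repeat each entry of a level-$m$ vector $\ell_m$ times.

Let $w^m$ collect the variables $xW_j$ of the level-$m$ nodes. Since $|\sin u-u|\le|u|^3/6$,
$$\mathbb E\|A_mx^{m-1}-w^m\|_2^2\le\frac1{M_m\alpha_m^2}+\frac{\alpha_m^4}{36}\max_j\mathbb Ey_j^6.\tag{6}$$
The sixth moments are bounded independently of $\ell_m$, by the Marcinkiewicz–Zygmund inequality.

We choose the constants from the roots downward. Put $\lambda_T=6$. Given $\lambda_m$, put $\delta_m=1/(1000T\lambda_m)$, choose $\alpha_m$ and $M_m$ so that (6) is at most $\delta_m^2$, and put
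$$\lambda_{m-1}=60T(\lambda_m/\alpha_m)^2.$$
All these constants depend only on $T$. The sizes $\ell_m$ are chosen in Step 5 and tend to infinity.

*Step 3: a convex function that recovers the roots.* For one node, let $\hat\mu$ be the average of the $|W_j-1|$. Let $\sigma=1$ if at least two thirds of the $W_j$ equal $1$, and $\sigma=-1$ otherwise. The triangle inequality gives
$$\frac1{\ell_m}\sum_j|xW_j-\eta|\ge\sigma\hat\mu+\tfrac13|\eta-x|\qquad(\eta\in\mathbb R),$$
and the left side equals $\hat\mu$ at $\eta=x$. As $\ell_m\to\infty$, both $\hat\mu$ and $\sigma\hat\mu$ converge in mean to $\mu$. Together with (6), this gives, for large $\ell_m$, a random $r_m\ge0$ with $\mathbb Er_m\le2\delta_m$ such that
$$\|A_mx^{m-1}-J_mx^m\|_1\le\mu+r_m,\qquad\|A_mx^{m-1}-J_m\eta\|_1\ge\mu+\tfrac13\|\eta-x^m\|_1-r_m\tag{7}$$
for all vectors $\eta$. With probability at least $49/50$, we have $\sum_m\lambda_mr_m\le1/10$. We work on this event.

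For $\eta=(\eta^0,\dots,\eta^T)$, with $\eta^m$ indexed by level $m$, define
$$G(\eta)=\lambda_0\|x^0-\eta^0\|_1+\sum_{m=1}^T\lambda_m\|A_m\eta^{m-1}-J_m\eta^m\|_1+\sum_{m=0}^{T-1}\frac{\lambda_m}6\|\eta^m\|_2+|\eta^T_1-\eta^T_2|,$$
and put
$$\Gamma=\mu\sum_{m=1}^T\lambda_m+\sum_{m=0}^{T-1}\frac{\lambda_m}6+|x_1^T-x_2^T|.$$
By (7), $G(x^0,\dots,x^T)\le\Gamma+1/10$.

For a lower bound, let $d^m=\eta^m-x^m$. Since $x^m$ is a sign vector, $\|\eta^m\|_2^2\ge1+\|d^m\|_2^2-2\|d^m\|_1$. This implies
$$\|\eta^m\|_2+2\|d^m\|_1\ge(1+\|d^m\|_2^2)^{1/2}.$$
Also $|\eta_1^T-\eta_2^T|\ge|x_1^T-x_2^T|-2\|d^T\|_1$. Combining these inequalities with (7) and $\lambda_T=6$, we obtain
$$G(\eta)\ge\Gamma-\frac1{10}+\sum_{m=0}^{T-1}\Big[\frac{\lambda_m}6\big\{(1+\|d^m\|_2^2)^{1/2}-1\big\}-\frac{\lambda_{m+1}}{\alpha_{m+1}}\|d^m\|_2\Big].$$
For $a\ge b>0$ and all $r$, we have $a\sqrt{1+r^2}-br\ge\sqrt{a^2-b^2}\ge a-b^2/a$. By the choice of $\lambda_m$, each bracket is therefore at least $-1/(10T)$. Hence $G\ge\Gamma-1/5$.

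*Step 4: the subspace.* We use the following theorem of Figiel et al. (1977). For every $\zeta>0$ and every dimension $d$, there is a matrix $E$ with at most $C(\zeta)d$ rows such that $\|y\|_2\le\|Ey\|_1\le(1+\zeta)\|y\|_2$ on $\mathbb R^d$.

Take $\zeta=1/(10\sum_m\lambda_m)$, and replace each Euclidean norm in $G$ in this way. The new function $\tilde G$ satisfies $|\min\tilde G-\Gamma|\le1/5$. It has the form
$$\tilde G(\eta)/\lambda_0=\|x^0-\eta^0\|_1+\sum_i|L_i(\eta)|,$$
where the $L_i$ are nonrandom linear forms.

The table already has two cells $(j,\pm)$ for each leaf $j$. Add one cell for each $L_i$, so that $2N\le K\le C_TN$. Let $V$ consist of the vectors $v$ for which some $\eta$ satisfies
$$v_{(j,+)}-v_{(j,-)}=\eta^0_j/N\ \text{ for every leaf }j,\qquad v_i=L_i(\eta)\ \text{ for every }i.$$
Then $D_V(p)=\min\tilde G/\lambda_0$. The values of $\Gamma$ for the root signs $(1,1)$ and $(1,-1)$ differ by $2$. Thus the separation in Lemma 5 holds with $d=0.8/\lambda_0$.

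*Step 5: the roots are hidden.* Put $t_m=\tau\sqrt{\ell_m}$. Consider at most $t_m$ children of a level-$m$ node with sign $x$. Expanding the sines writes the expected product of their signs as a linear combination of terms $\mathbb E\exp(\mathrm ix\sum_j\xi_jW_j)$, with $|\xi_j|\le t_m/\sqrt{\ell_m}=\tau$. By (5), it does not depend on $x$. These expected products determine the joint law of the signs, so that law does not depend on $x$ either.

Put $c=\tau^2/(12\max_mM_m)$. Given a small $s_0$, define $s_m=\exp(-c/s_{m-1})$. Let $\ell_m$ be the largest power of two with $\sqrt{\ell_m}\le\tau/(4M_ms_{m-1})$. If the children of a level-$m$ node are open with probability at most $s_{m-1}$, Chernoff's bound shows that the node is open with probability at most
$$\exp(-t_m+2\ell_mM_ms_{m-1})\le e^{-t_m/2}\le s_m.$$
As $s_0\to0$, every $\ell_m$ tends to infinity and $s_T$ tends to zero.

For small $s_0$, we have $K\ge\ell_T\ge1/s_{T-1}$. We also have $\log\{c/(2s_m)\}\ge c/(2s_{m-1})$ for each $m$. Hence $\log_{(T-1)}K\ge c/(2s_0)$, and
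$$\frac{s_0N}2\ge\frac{cK}{4C_T\log_{(k+1)}K}\ge\frac K{\log_{(k)}K}$$
for small $s_0$. Lemma 5 with $s=s_0$ gives the theorem, with $\varepsilon_k=1/(4\lambda_0^2)$. ∎

### 4.2 Lower Bound for Nonnegative Fitted Tables

Define
$$D_V^+(p)=\min\{|p-v|_1:v\in V,\ v\ge0\}.$$
The plug-in estimator of this index has MSE at most $K/n$, so order $K$ samples give any fixed accuracy. In contrast to Theorem 3, this order cannot be reduced.

**Theorem 5.** *For infinitely many $K$, there is a subspace $V\subset\mathbb R^K$ such that every estimator based on $n\le K/20000$ samples satisfies*
$$\sup_p\mathbb E_p\{\hat D-D_V^+(p)\}^2\ge1/20.$$
*The same holds if $v$ is also required to sum to one.*

*Proof of Theorem 5.* Let $\mathbb F_m$ be the field with $Q_m=2^{m+3}$ elements. For $m\ge1$, fix an injection $a\mapsto(a_1,a_2)$ from $\mathbb F_m$ into $\mathbb F_{m-1}^2$.

Take a tree of depth $T$ in which a level-$m$ node has a label in $\mathbb F_m$. For $m\ge1$, its children are indexed by $\xi\in\mathbb F_{m-1}$. A node with label $a$ draws $r$ uniformly from $\mathbb F_{m-1}$ and gives child $\xi$ the label
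$$r+a_1\xi+a_2\xi^2.$$
Each single child has a uniform label, so we may take $t_m=1$.

Let $s=1/256$, and let $s_m$ be the probability that a level-$m$ node is open. Then $s_m\le Q_{m-1}^2s_{m-1}^2/2$. The numbers $y_m=2Q_m^2s_m$ satisfy $y_0\le1/2$ and $y_m\le y_{m-1}^2$. Hence $s_T\to0$ as $T\to\infty$.

In addition to the $8N$ leaf cells $(j,b)$, introduce a cell $(j,a,r)$ for every node $j$ at level $m\ge1$ and every $(a,r)\in\mathbb F_m\times\mathbb F_{m-1}$. At the root, keep only the cells with $a=0$. Level $1$ contributes at most $16N$ cells, and this bound falls by a factor of at least four at each further level. Thus $K\le30N$. There are at most $N/7$ internal nodes.

For $v\in\mathbb R^K$, put $\mu_j(b)=v_{(j,b)}$ at a leaf and $\mu_j(a)=\sum_rv_{(j,a,r)}$ at an internal node. Let $V$ be defined by the equations
$$\mu_{j_\xi}(b)=\sum_{(a,r):\ r+a_1\xi+a_2\xi^2=b}v_{(j,a,r)}$$
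for all internal nodes $j$, children $j_\xi$, and labels $b$.

Suppose that the root label is $0$. The vector that gives equal mass to all realized leaf cells and internal cells lies in $V$. Normalized to sum to one, it places mass at most $1/8$ on the internal cells. Its distance from $p$ is therefore at most $1/4$.

Suppose instead that the root label is $1$, and let $v\in V$ be nonnegative. All the $\mu_j$ have the same total mass $\sigma$. Let $e_j$ be the mass that $\mu_j$ places away from the realized label of $j$. At the root, $e_j=\sigma$.

Distinct polynomials of degree at most two agree at no more than two points. Since $v\ge0$, the average of $e$ over the children of a level-$m$ node $j$ is therefore at least $(1-2/Q_{m-1})e_j$. Moreover, $\prod_{m\ge0}(1-2/Q_m)\ge1/2$. Hence the mass $b_0$ of $v$ on unrealized leaf cells is at least its mass $b_1$ on realized leaf cells, and
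$$|p-v|_1\ge1-b_1+b_0\ge1.$$

Lemma 5 now applies with $d=3/8$, whether or not $v$ must sum to one. Finally, $K/20000\le N/512=sN/2$ and $0.4\,d^2>1/20$. ∎

## 5 Concluding Remarks

The departure of a large table from an arbitrary linear or log-linear model can be estimated from a sample that leaves almost every cell empty. Since Theorems 2 and 3 hold for every fixed $\gamma$ and $\varepsilon$, they also hold along sequences $\gamma_K\to0$ and $\varepsilon_K\to0$ that do not depend on the model.

The estimators also have the two further properties sought by Momozaki et al. (2021). They stay within the range of the index. By Markov's inequality, an interval of half-width $\sqrt{\varepsilon_K/\alpha}$ around them has coverage at least $1-\alpha$ throughout the stated classes, including when the model holds and the index is on the boundary of its range.

These are results on what is statistically possible, and the estimators are not proposed for tables of ordinary size. The proofs give extremely large values of $K_0$, and the estimator in Theorem 3 searches over exponentially many starting points. For $D_V$, Theorem 4 shows that a very large $K_0$ is unavoidable when all subspaces are allowed. We have not determined the optimal order in Theorem 2. It also remains open which designs allow the order $K/\log K$ of separable problems.
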